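# Global gap-free convergence of a two-level Schwarz method for elliptic eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known rates of preconditioned eigensolvers deteriorate as the relative spectral gap closes, and the usual theory of Schwarz eigensolvers needs a coarse mesh that resolves this gap. We remove both restrictions for the smallest eigenvalue of scalar elliptic operators whose stiffness matrix has nonpositive off-diagonal entries. We propose a two-level method that iterates on a convex set of certificates for lower eigenvalue bounds. One iteration costs two linear solves per subdomain and one sparse coarse eigenproblem with one unknown per subdomain. From an explicit start, every iteration reduces the error of a guaranteed lower bound by a fixed factor. This factor is independent of the spectral gap, the mesh sizes, the number of subdomains and the size of the domain. The coefficients need only be measurable, and no periodicity is assumed. An enclosure of relative width $\epsilon$ is obtained in $\mathcal O(\log(1/\epsilon))$ iterations. The method also produces Schwarz preconditioners for the shifted operator whose condition numbers stay bounded as the shift tends to the eigenvalue.

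## 1 Introduction

We study the computation of the first eigenpair of
$$Au_1=\lambda_1Mu_1,$$
where the symmetric positive definite pencil $(A,M)$ has eigenvalues $\lambda_1<\lambda_2\le\dots\le\lambda_n$. Our interest is in problems for which $\mathsf{gap}=1-\lambda_1/\lambda_2$ is small. This happens on long domains, on domains with several chambers, and for potentials with several wells.

**Preconditioned eigensolvers.** Let $B$ be a preconditioner for $A$, and let $\kappa_\nu$ be the condition number of $B^{-1}A$. Preconditioned steepest descent converges at the rate $1-C\,\mathsf{gap}/\kappa_\nu$ once the Rayleigh quotient is below $\lambda_2$ [1]. A related method has been analyzed under a different condition on the initial vector [2].

Shao and Chen [3] interpreted preconditioning as optimization on the $B$-sphere. Their Riemannian Acceleration with Preconditioning (RAP) has the local rate $1-C(\mathsf{gap}/\kappa_\nu)^{1/2}$; see also [4]. For Schwarz preconditioners they start from the coarse eigenvector and require a sufficiently small coarse mesh size, with $H\le(\mathsf{gap}^3-\mathsf{gap}^4)/\kappa_\nu^4$. They also stress that eigenvalue problems and linear systems ask different things of a preconditioner.

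Two-level Schwarz methods solve the linear system at a rate that depends only on local data [5]. We ask whether they can do the same for the eigenvalue problem.

**Schwarz methods and the spectral gap.** Analyses of multilevel eigensolvers, such as [6, 7, 8], rest on a coarse space that already approximates the target eigenvectors. The rates in [7, 8] are independent of the gaps inside a target cluster, but the cluster must be separated from the remaining spectrum.

The closest result is due to Theisen and Stamm [9]. For periodic Schrödinger operators on expanding domains, a cell problem gives them a nearly optimal shift and a coarse space for the shifted operator. Their solver is robust as the gap vanishes. Without periodicity there is no cell problem, and the iteration itself has to find the shift and the coarse space.

**Positivity and lower bounds.** Protter [10] and Hersch [11] obtained lower bounds for the first eigenvalue from auxiliary vector fields. The matrix counterpart is that a symmetric M-matrix is a sum of positive semidefinite $2\times2$ blocks [12]. These decompositions are the certificates used below.

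For general M-matrices, Ahmadinejad, Jambulapati, Saberi and Sidford [13] compute Perron eigenpairs in nearly linear time without a gap assumption. Their scheme has logarithmically many shifts and solves global linear systems accurately at each one. With a Schwarz inner solver, this leads to a product of logarithms that involves the problem size. We obtain a fixed contraction for each single two-level step, with no global solve on the fine grid.

**Paper organization.** Section 2 shows that the gap is intrinsic to the geometry of the $B$-sphere when $B$ is a good preconditioner for $A$. It then introduces certificates and a local measure of a decomposition, the Robin–Poincaré constant.

Section 3 proposes the Certified Schwarz Eigensolver (CSE). Its global rate is bounded in terms of this constant by a purely algebraic argument.

Section 4 shows that every certificate yields a uniform Schwarz preconditioner for the corresponding shifted matrix. This gives a $B$-sphere on which the condition number at $u_1$ does not depend on the gap.

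Section 5 estimates the Robin–Poincaré constant for elliptic problems and proves the main result, Theorem 18. The method generates numbers $\theta_k$ and vectors $U_k$ with
$$\theta_k<\lambda_1\le \mathsf{Rq}(U_k),\qquad \lambda_1-\theta_{k+1}\le(1-\alpha)(\lambda_1-\theta_k)\qquad\text{for all }k\ge0,$$
and $\mathsf{Rq}(U_k)-\theta_k\le\epsilon\lambda_1$ after $\mathcal O(\log(1/\epsilon))$ iterations. The constant $\alpha>0$ depends only on local bounds for the coefficients, the boundary and the mesh. The coarse size $H$ only has to resolve the local length scale of the boundary and of the potential. Compared with [3], we add a sign condition on the stiffness matrix and a local connectivity condition on the mesh. We do not need a convex domain or Lipschitz coefficients.

One technical proof is deferred to Appendix A.

**Notations.** We write $\mathsf{Rq}(v)=v^{\mathsf T}Av/v^{\mathsf T}Mv$ and identify a symmetric matrix $E$ with the form $E(v)=v^{\mathsf T}Ev$. Vectors are functions on a set $\mathcal N$ of nodes. Their products, quotients and inequalities are taken entrywise. The vector of ones is $\mathbf 1$, and $v^\pm=\max\{\pm v,0\}$.

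## 2 Convexity of shifted eigensystems

### 2.1 Challenge on the $B$-sphere

Let $\kappa_*(B)$ be the condition number of the Riemannian Hessian of $\mathsf{Rq}$ at its minimizer on the sphere $v^{\mathsf T}Bv=1$, equipped with the $B$ inner product. The rate of RAP is governed by the ratio of the smoothness and convexity parameters near the minimizer. As the neighborhood shrinks, the best possible ratio tends to $\kappa_*(B)$.

**Proposition 1.** *Let $\theta<\lambda_1$, let $B$ be symmetric positive definite, and suppose the spectrum of $B^{-1}(A-\theta M)$ lies in $[\nu_{\min},\nu_{\max}]\subset(0,\infty)$. Then*
$$\frac{\nu_{\min}}{\nu_{\max}}\,\Gamma\le\kappa_*(B)\le\frac{\nu_{\max}}{\nu_{\min}}\,\Gamma,\qquad\text{where}\quad \Gamma=\frac{\lambda_n-\lambda_1}{\lambda_n-\theta}\cdot\frac{\lambda_2-\theta}{\lambda_2-\lambda_1}.$$

*Proof.* The Hessian is a positive multiple of the form $A-\lambda_1M$ on the $B$-orthogonal complement of $u_1$. Its eigenvalues are therefore proportional to the nonzero eigenvalues of the pencil $(A-\lambda_1M,B)$. The $i$th eigenvalue of $(A-\lambda_1M,A-\theta M)$ is $(\lambda_i-\lambda_1)/(\lambda_i-\theta)$. By the min–max principle, replacing $A-\theta M$ with $B$ multiplies it by a factor in $[\nu_{\min},\nu_{\max}]$. ∎

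Taking $\theta=0$ shows that $\kappa_*(B)$ has order $1/\mathsf{gap}$ whenever $\kappa_\nu$ is bounded and $\lambda_n\ge2\lambda_1$. This includes $B=A$. One should therefore precondition $A-\theta M$ with $\theta$ close to $\lambda_1$.

The difficulty is that the local Neumann matrices of $A-\theta M$ are in general indefinite, so the usual Schwarz theory does not apply. We will maintain a decomposition of $A-\theta M$ into nonnegative local pieces as part of the iteration.

### 2.2 Certificates

The following assumption is in force from now on.

**Assumption 2.** The matrix $A$ is irreducible, $A_{xy}\le0$ for $x\ne y$, and $M_{xy}\ge0$ for all $x,y$.

An *edge* is a pair $\{x,y\}$ of distinct nodes with $A_{xy}\ne0$ or $M_{xy}\neq0$, and we then write $y\sim x$. Put
$$m_x=\sum_yM_{xy},\qquad D=\operatorname{diag}(m_x),\qquad C_M=\max_x\frac{m_x}{M_{xx}}.$$
Then $(D-M)(v)=\sum_{\{x,y\}}M_{xy}(v_x-v_y)^2\ge0$. For a level $0\le\theta<\lambda_1$, write
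$$E=A-\theta M,\qquad a_{xy}=-E_{xy}\ge0\quad(x\ne y).$$

**Definition 3 (Certificate).** A certificate of level $\theta$ is a family of numbers $p_{xy}\ge0$, indexed by oriented edges, such that
$$p_{xy}p_{yx}\ge a_{xy}^2\qquad\text{and}\qquad q_x:=E_{xx}-\sum_{y\sim x}p_{xy}\ge0 .$$

Equivalently, all terms in
$$E(v)=\sum_{\{x,y\}}e_{xy}(v)+\sum_xq_xv_x^2,\qquad e_{xy}(v)=p_{xy}v_x^2-2a_{xy}v_xv_y+p_{yx}v_y^2,\tag{1}$$
are positive semidefinite. In particular, the pairs $(\theta,p)$ form a convex set.

Certificates arise from the classical ground state transform. Suppose a symmetric matrix $K$ has off-diagonal entries $-a_{xy}$, and $z>0$ satisfies $Kz\ge0$. Then $K$ has a decomposition (1) with
$$p_{xy}=a_{xy}\,z_y/z_x,\qquad q_x=(Kz)_x/z_x.\tag{2}$$
For example, if $A\mathbf 1\ge0$, then $p_{xy}=-A_{xy}$ is a certificate of level $0$.

**Lemma 4.** *Let $e=e_{xy}$ be an edge form of a certificate, and let $a=a_{xy}$. For every $v$, every $0\le\eta\le1$, every $f\ge0$ and every $\varepsilon>0$,*
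$$p_{xy}v_x^2\le e(v)+a(v_x^2+v_y^2),\tag{3}$$
$$e(v^+)+e(v^-)\le e(v),\tag{4}$$
$$e(\eta v)\le2e(v)+2a(\eta_x-\eta_y)^2(v_x^2+v_y^2),\tag{5}$$
$$a\Bigl(\log\frac{f_x+\varepsilon}{f_y+\varepsilon}\Bigr)^2\le6e(\mathbf 1)+4\varepsilon^{-2}e(f).\tag{6}$$

*Proof.* Inequality (3) follows from $p_{xy}v_x^2\le e(v)+2av_xv_y$. Inequality (4) follows from
$$e(v)=e(v^+)+e(v^-)+2a(v_x^+v_y^-+v_y^+v_x^-).$$

For (5), assume by symmetry that $\eta_x\ge\eta_y$. On the edge, $\eta v$ is the sum of $\eta_yv$ and a vector with entries $(\eta_x-\eta_y)v_x$ and $0$. Hence
$$e(\eta v)\le2\eta_y^2e(v)+2(\eta_x-\eta_y)^2p_{xy}v_x^2 .$$
Now use (3) and $\eta_y^2+(\eta_x-\eta_y)^2\le1$.

For (6), let $F=f+\varepsilon\mathbf 1$ and $t=F_x/F_y$. The arithmetic–geometric mean inequality gives
$$e(\mathbf 1)+\frac{e(F)}{F_xF_y}=p_{xy}(1+t)+p_{yx}(1+t^{-1})-4a\ge2a\bigl(t^{1/2}+t^{-1/2}-2\bigr)\ge\frac a2(\log t)^2 .$$
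It remains to use $F_xF_y\ge\varepsilon^2$ and $e(F)\le2e(f)+2\varepsilon^2e(\mathbf 1)$. ∎

### 2.3 Robin–Poincaré constant

Fix sets of nodes $\omega_j\subset\Omega_j$ and nonzero vectors $\chi_j\ge0$, for $1\le j\le N$, with the following properties.

- We have $\sum_j\chi_j=\mathbf 1$, and $\omega_j$ contains the support of $\chi_j$ together with its neighbors.
- The principal submatrix of $A$ on $\Omega_j$ is irreducible.
- Every node belongs to at most $N_0$ of the sets $\Omega_j$.

Let $\langle v,w\rangle_j=\sum_{x\in\omega_j}m_xv_xw_x$, and let $\langle v,w\rangle_{ij}$ be the same sum over $\omega_i\cap\omega_j$. The associated seminorms are $\|\cdot\|_j$ and $\|\cdot\|_{ij}$. The mean over $\omega_j$ is $\pi_jv=\langle v,\mathbf 1\rangle_j/\langle\mathbf 1,\mathbf 1\rangle_j$. The steepness of the partition of unity is measured by
$$t_{xy}=\frac12\sum_j|\chi_j(x)-\chi_j(y)|\le1,\qquad \tau=\max_x\frac1{m_x}\sum_{y\sim x}(\lambda_1M_{xy}-A_{xy})\,t_{xy}^2 .$$
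Thus $\sum_{y\sim x}a_{xy}t_{xy}^2\le\tau m_x$ at every level.

A certificate defines local forms by restriction of (1):
$$E_j(v)=\sum_{\{x,y\}\subset\Omega_j}e_{xy}(v)+\sum_{x\in\Omega_j}q_xv_x^2 .$$
They are positive semidefinite and satisfy $\sum_jE_j(v)\le N_0E(v)$. The matrix $E_j$ differs from the principal submatrix of $A-\theta M$ only in the diagonal entries at the boundary of $\Omega_j$. It is thus a discrete Robin problem whose coefficients are supplied by the certificate.

**Definition 5 (Robin–Poincaré constant).** Let $\gamma_*$ be the supremum of the numbers $\gamma$ such that
$$E_j(w)\ge\gamma\|w\|_j^2\qquad\text{whenever }\pi_jw=0,\tag{7}$$
for every $j$ and every certificate of every level $0\le\theta<\lambda_1$.

**Lemma 6.** *The form $E_j$ is positive definite on $\{w:\pi_jw=0\}$. Its minimizer $\varphi_j$ subject to $\pi_j\varphi_j=1$ is positive on $\Omega_j$, and*
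$$E_j(s\varphi_j+w)=s^2E_j(\varphi_j)+E_j(w)\qquad\text{for }s\in\mathbb R,\ \pi_jw=0.\tag{8}$$

*Proof.* The matrix $E_j$ is irreducible and positive semidefinite, with nonpositive off-diagonal entries. By Perron–Frobenius theory, either it has an entrywise positive inverse, or its kernel is spanned by a positive vector. This proves the first claim.

Let $b\ge0$ be the vector that represents $\pi_j$. In the first case take $\varphi_j$ proportional to $E_j^{-1}b$, and in the second case take it in the kernel. Then $\varphi_j>0$ and $E_j\varphi_j$ is a multiple of $b$. This gives (8) and hence the minimizing property. ∎

The vector $\varphi_j$ is obtained from one bordered linear system on $\Omega_j$. It is an energy-minimizing coarse basis function of the kind used in [14].

## 3 Certified Schwarz eigensolver

### 3.1 The method

Fix $0<\gamma\le\gamma_*$ and put $\beta=\gamma/(16N_0)$. Given a certificate of level $\theta$, define two forms on $\mathbb R^N$:
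$$S(c)=\sum_jc_j^2E_j(\varphi_j)+\beta\sum_{i<j}\|c_i\varphi_i-c_j\varphi_j\|_{ij}^2,\qquad G(c)=\sum_jc_j^2\|\chi_j\varphi_j\|_j^2 .$$
The matrix $G$ is diagonal and positive definite. An off-diagonal entry $S_{ij}$ is negative if $\omega_i$ meets $\omega_j$, and zero otherwise. Since $A$ is irreducible and each edge lies in some $\omega_j$, the matrix $S$ is irreducible. Hence the smallest eigenvalue $\mu$ of $(S,G)$ has an eigenvector $c>0$. Set
$$\psi_j=c_j\varphi_j,\qquad U=\sum_j\chi_j\psi_j .\tag{9}$$
The $j$th row of $Sc=\mu Gc$, multiplied by $c_j$, reads
$$E_j(\psi_j)+\beta\sum_{i\ne j}\langle\psi_j-\psi_i,\psi_j\rangle_{ij}=\mu\|\chi_j\psi_j\|_j^2 .\tag{10}$$

The coarse eigenvector determines how neighboring subdomains exchange potential. For $i\neq j$ let
$$g_{ji}=2\,\frac{\psi_j-\psi_i}{\psi_j+\psi_i}\quad\text{on }\omega_i\cap\omega_j,\qquad g_{ji}=0\quad\text{elsewhere}.$$
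Since $g_{ij}=-g_{ji}$, these exchanges cancel in the global operator. Define
$$\sigma=\min\Bigl\{\frac\mu3,\frac\gamma4\Bigr\},\qquad Y_j=\beta\sum_{i\ne j}g_{ji}-\sigma\chi_j^2,\qquad K_j(v)=E_j(v)+\langle Y_jv,v\rangle_j .\tag{11}$$
After solving $K_jz_j=\mathbf 1$ on each $\Omega_j$, we update
$$\theta^+=\theta+\frac{\sigma}{N_0^2},\qquad p_{xy}^+=p_{xy}+\frac1{N_0}\sum_{j:\,x,y\in\Omega_j}\Bigl(a_{xy}\frac{z_j(y)}{z_j(x)}-p_{xy}\Bigr)+\frac{\sigma}{N_0^2}M_{xy}.\tag{12}$$

> **Algorithm 1: Certified Schwarz Eigensolver (CSE)**
>
> **Input:** a parameter $0<\gamma\le\gamma_*$ and a certificate of level $\theta_0$.
>
> For $k=0,1,2,\dots$
>
> 1. Compute $\varphi_j$ on each subdomain.
> 2. Compute the first eigenpair $(\mu,c)$ of $(S,G)$, and form $U_k$ by (9).
> 3. Solve $K_jz_j=\mathbf 1$ on each subdomain, with $K_j$ from (11).
> 4. Obtain $\theta_{k+1}$ and the next certificate from (12).

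The analysis has two parts. First, $\mu$ is at least a fixed fraction of $\lambda_1-\theta$. Second, a fixed fraction of $\min\{\mu,\gamma\}$ can be certified locally.

### 3.2 Analysis of the coarse step

**Lemma 7.** *It holds that*
$$0<\lambda_1-\theta\le\mathsf{Rq}(U)-\theta\le C_M\max\{6,2\tau/\beta\}\,\mu .$$

*Proof.* Only the last inequality needs a proof. Let $\Delta_x$ be the sum of $(\psi_i(x)-\psi_l(x))^2$ over the pairs $i<l$ with $x\in\omega_i\cap\omega_l$.

Fix an edge $\{x,y\}$ and let $J=\{j:\chi_j(x)+\chi_j(y)>0\}$. Both endpoints lie in $\omega_j$ for every $j\in J$. On this edge, $U$ is the sum of $\sum_{j\in J}\chi_j(y)\psi_j$ and a vector with entries $\zeta$ and $0$, where
$$\zeta=\sum_{j\in J}\bigl(\chi_j(x)-\chi_j(y)\bigr)\psi_j(x).$$
The coefficients in this sum add up to zero, and the positive ones add up to $t_{xy}$. Hence $|\zeta|\le t_{xy}|w_x|$ for $w=\psi_i-\psi_l$, where $i,l\in J$ maximize and minimize $\psi_j(x)$. By convexity of $e_{xy}$ and (3),
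$$\begin{aligned}e_{xy}(U)&\le2\sum_{j\in J}\chi_j(y)e_{xy}(\psi_j)+2t_{xy}^2\bigl(e_{xy}(w)+a_{xy}(w_x^2+w_y^2)\bigr)\\&\le6\sum_{j\in J}e_{xy}(\psi_j)+2a_{xy}t_{xy}^2(\Delta_x+\Delta_y).\end{aligned}$$
We also have $q_xU_x^2\le\sum_j\chi_j(x)q_x\psi_j(x)^2$. Summing over edges and nodes gives
$$E(U)\le6\sum_jE_j(\psi_j)+2\tau\sum_{i<l}\|\psi_i-\psi_l\|_{il}^2\le\max\{6,2\tau/\beta\}\,S(c).$$
Since $M$ and all $\chi_j\psi_j$ are entrywise nonnegative,
$$M(U)\ge\sum_xM_{xx}U_x^2\ge G(c)/C_M .$$
The claim follows from $S(c)=\mu G(c)$. ∎

### 3.3 Analysis of the local step

**Lemma 8.** *Each $K_j$ is positive definite.*

*Proof.* Since $|g_{ji}|\le2$, we have $|Y_j|\le2\beta N_0+\sigma\le3\gamma/8$. Write $v=s\psi_j+w$ with $\pi_jw=0$. By (8), Young's inequality and (7),
$$\begin{aligned}K_j(v)&=s^2K_j(\psi_j)+2s\langle Y_j\psi_j,w\rangle_j+E_j(w)+\langle Y_jw,w\rangle_j\\&\ge s^2\Bigl(K_j(\psi_j)-\frac2\gamma\|Y_j\psi_j\|_j^2\Bigr)+\frac18E_j(w).\end{aligned}\tag{13}$$
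By Lemma 6, it suffices to show that the coefficient of $s^2$ is positive.

On $\omega_i\cap\omega_j$, put $r=\psi_i/\psi_j>0$. Then $g_{ji}=2(1-r)/(1+r)$, and
$$g_{ji}=(1-r)+\frac{1+r}{4}\,g_{ji}^2\ge(1-r)+\frac14g_{ji}^2 .\tag{14}$$
Let $Q=\sum_{i\ne j}\|g_{ji}\psi_j\|_j^2$. Combining (14) with the coarse equation (10), we obtain
$$K_j(\psi_j)\ge(\mu-\sigma)\|\chi_j\psi_j\|_j^2+\frac\beta4Q .$$
At most $N_0$ of the $g_{ji}$ are nonzero at a node, and $\chi_j\le1$. Therefore
$$\|Y_j\psi_j\|_j^2\le2\beta^2N_0Q+2\sigma^2\|\chi_j\psi_j\|_j^2 .$$
The choice of $\beta$ gives $4\beta^2N_0/\gamma=\beta/4$, so the terms containing $Q$ cancel. The coefficient of $s^2$ in (13) is thus at least
$$\Bigl(\mu-\sigma-\frac{4\sigma^2}\gamma\Bigr)\|\chi_j\psi_j\|_j^2\ge\frac\mu3\|\chi_j\psi_j\|_j^2,$$
which is positive by Lemma 7. ∎

The quadratic term in (14) pays for the entire second-order effect of the exchange. This is why the method needs no closeness to $u_1$ and no bound on the ratios $\psi_i/\psi_j$.

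**Lemma 9.** *We have $\theta^+<\lambda_1$, and $p^+$ is a certificate of level $\theta^+$.*

*Proof.* By Lemma 8, $K_j$ is an irreducible positive definite matrix with off-diagonal entries $-a_{xy}\le0$. Hence $z_j>0$. Put $s=\sigma/N_0^2$. Since $\sum_jY_j=-\sigma\sum_j\chi_j^2$,
$$A-\theta^+M=\Bigl(E-\frac1{N_0}\sum_jE_j\Bigr)+\frac1{N_0}\sum_jK_j+\operatorname{diag}\Bigl(m_x\Bigl(\frac\sigma{N_0}\sum_j\chi_j(x)^2-s\Bigr)\Bigr)+s(D-M).$$
Each of the four terms is a sum of positive semidefinite edge forms and nonnegative node terms:

- for the first, every edge and every node lies in at most $N_0$ subdomains;
- for the second, apply (2) to $K_j$ and $z_j$;
- for the third, $\sum_j\chi_j(x)^2\ge1/N_0$ by the Cauchy–Schwarz inequality;
- the fourth is the sum of the forms $sM_{xy}(v_x-v_y)^2$.

Adding the forms on each edge gives a positive semidefinite form with diagonal entries $p_{xy}^+,p_{yx}^+$ and off-diagonal entry $-(a_{xy}+sM_{xy})$. This is a decomposition (1) of $A-\theta^+M$. Finally, $\sum_jK_j$ is positive definite because the $\Omega_j$ cover $\mathcal N$. Thus $\theta^+<\lambda_1$. ∎

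### 3.4 Global convergence

**Theorem 10.** *Under Assumption 2, let $0<\gamma\le\gamma_*$ and*
$$\kappa=1+\frac{\tau+\lambda_1}{\gamma},\qquad\alpha=\frac1{96\,C_MN_0^3\,\kappa}.$$
*For any initial certificate, the iterates of Algorithm 1 satisfy*
$$\theta_k<\lambda_1\le\mathsf{Rq}(U_k),\qquad\lambda_1-\theta_{k+1}\le(1-\alpha)(\lambda_1-\theta_k)\qquad\text{for all }k\ge0.\tag{15}$$
*Moreover, for $0<\epsilon\le1$,*
$$\mathsf{Rq}(U_k)-\theta_k\le\epsilon\lambda_1\qquad\text{for all }k\ge\frac1\alpha\log\frac1{\alpha\epsilon}.\tag{16}$$

*Proof.* By Lemma 9, the iteration is well defined and $\theta_k<\lambda_1$. Note that $\max\{6,2\tau/\beta\}\le32N_0\kappa$. If $\sigma=\mu/3$ in iteration $k$, Lemma 7 gives
$$\theta_{k+1}-\theta_k=\frac{\mu}{3N_0^2}\ge\alpha\bigl(\mathsf{Rq}(U_k)-\theta_k\bigr)\ge\alpha(\lambda_1-\theta_k).\tag{17}$$
Otherwise $\theta_{k+1}-\theta_k=\gamma/(4N_0^2)\ge\alpha\lambda_1$. In both cases (15) follows.

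For $k$ as in (16), we deduce that
$$\theta_{k+1}-\theta_k<\lambda_1-\theta_k\le\alpha\epsilon\lambda_1 .$$
This excludes the second case. Hence (17) holds and yields (16). ∎

**Remark 11.** The value of $\gamma_*$ need not be known. Inequality (7) is used only in Lemma 8, whose conclusion can be checked while factorizing the $K_j$. If the check fails, one halves $\gamma$ and repeats the step. The parameter then never falls below the smaller of its initial value and $\gamma_*/2$.

## 4 Gap-free preconditioning

A certificate also provides the preconditioner called for in Section 2.1. Let $V_0=\operatorname{span}\{\chi_j\varphi_j:1\le j\le N\}$. For $j\ge1$, let $V_j$ consist of the vectors that vanish outside the support of $\chi_j$. Let $P_j$ be the $E$-orthogonal projection onto $V_j$, and define the additive Schwarz preconditioner $B$ by
$$B^{-1}(A-\theta M)=\sum_{j=0}^NP_j .$$

**Theorem 12.** *For every certificate of every level $0\le\theta<\lambda_1$, the spectrum of $B^{-1}(A-\theta M)$ lies in $[(8N_0^2\kappa)^{-1},\,N_0+1]$.*

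*Proof.* Let $v_j\in V_j$ for $j\ge1$. At most $N_0$ of these vectors are nonzero on a given edge or node. By (1),
$$E\Bigl(\sum_{j\ge1}v_j\Bigr)\le N_0\sum_{j\ge1}E(v_j).\tag{18}$$
Thus $\sum_{j\ge1}P_j$ has $E$-norm at most $N_0$, which gives the upper bound.

Given $v$, put $w_j=v-(\pi_jv)\varphi_j$ on $\Omega_j$, and let
$$v_j=\chi_jw_j,\qquad v_0=\sum_j(\pi_jv)\chi_j\varphi_j .$$
Then $v=\sum_{j\ge0}v_j$. Since $|\chi_j(x)-\chi_j(y)|\le t_{xy}$, we obtain from (5), (7) and (8) that
$$E(v_j)\le2E_j(w_j)+2\tau\|w_j\|_j^2\le2\kappa E_j(w_j)\le2\kappa E_j(v).$$
Hence $\sum_{j\ge1}E(v_j)\le2\kappa N_0E(v)$. By (18), $E(v_0)\le(2+4\kappa N_0^2)E(v)$. In total,
$$\sum_{j\ge0}E(v_j)\le8N_0^2\kappa\,E(v).$$
The Cauchy–Schwarz inequality now gives
$$E(v)^2=\Bigl(\sum_{j\ge0}v_j^{\mathsf T}EP_jv\Bigr)^2\le8N_0^2\kappa\,E(v)\sum_{j\ge0}v^{\mathsf T}EP_jv,$$
which is the lower bound. ∎

**Corollary 13.** *Let $B$ be built from the $k$th certificate of Algorithm 1, where $k\ge\alpha^{-1}\log(1/\mathsf{gap})$. Then $\kappa_*(B)\le32N_0^3\kappa$.*

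*Proof.* By (15), $\lambda_1-\theta_k\le\mathsf{gap}\cdot\lambda_1\le\lambda_2-\lambda_1$. Thus $\Gamma\le2$ in Proposition 1, and Theorem 12 applies. ∎

## 5 Elliptic eigenvalue problems

### 5.1 Discretization and domain decomposition

Let $\Omega\subset\mathbb R^d$, with $d=2$ or $3$, be a bounded polyhedral domain. We consider
$$-\operatorname{div}(\mathsf a\nabla u)+Vu=\lambda u\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,$$
discretized by linear elements on a conforming simplicial mesh. Now $\mathcal N$ is the set of interior nodes, and vectors are identified with finite element functions. The matrix $M$ is the consistent or the lumped mass matrix, so that $C_M\le5/2$. The potential term is lumped:
$$A(v)=\int_\Omega\nabla v\cdot\mathsf a\nabla v+\sum_{x\in\mathcal N}m_xV_xv_x^2 .$$
We write $\mathcal B(y,r)$ for an open Euclidean ball.

**Assumption 14.** There are a constant $C_0\ge2$ and a length $R>0$ with the following properties.

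- *Coefficients.* The matrix field $\mathsf a$ is measurable and symmetric, with eigenvalues in $[C_0^{-1},C_0]$. Moreover, $0\le V_x\le C_0R^{-2}$.
- *Cone condition.* For each $\xi\in\Omega$ there is a unit vector $\mathbf n$ such that $\mathcal B(x+t\mathbf n,t/C_0)\subset\Omega$ for all $x\in\Omega\cap\mathcal B(\xi,R)$ and $0<t\le R$.
- *Quasi-uniformity.* Every element has diameter at most $h$ and contains a ball of radius $h/C_0$.
- *Sign condition.* The stiffness entry between an interior node and any other mesh node is nonpositive.
- *Connectivity.* The matrix $A$ is irreducible. Call an edge *strong* if $-A_{xy}\ge h^{d-2}/C_0$. Any $x,y\in\mathcal N$ with $|x-y|\le R$ are joined by a path in $\mathcal N$ of at most $C_0|x-y|/h$ strong edges.

The cone condition expresses that the boundary is uniformly Lipschitz at the scale $R$. Nothing is assumed about the diameter or the topology of $\Omega$.

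**Example 15.** Let $\Omega$ be any Lipschitz domain composed of unit squares of the integer lattice, meshed uniformly by right isosceles triangles. Let $\mathsf a$ be scalar with values in $[1,\Lambda_0]$, and let $0\le V\le\Lambda_0$. In a ball of radius $3/8$ centered in $\Omega$, the domain is a plane, a half-plane, a quadrant or the complement of a quadrant. Axis-parallel edges are strong, and diagonal edges have stiffness entry zero. Thus, for $h\le1/8$, Assumption 14 holds with $R=1/8$ and with $C_0$ depending only on $\Lambda_0$.

This class has no positive lower bound on the gap. For the Laplacian on a strip of length $\ell$, the gap has order $\ell^{-2}$. For two equal large squares joined symmetrically by a corridor of width one and length $\ell$, it is exponentially small in $\ell$.

From now on, $X\lesssim Y$ means $X\le CY$ with $C$ depending only on $C_0$. Let $L$ be the constant fixed in Appendix A, which also depends only on $C_0$. Choose any $H$ with
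$$h\le H\le R/L .\tag{19}$$
Take a maximal set of nodes $\xi_1,\dots,\xi_N$ with pairwise distances at least $H$, and put
$$b_j(x)=\Bigl(2-\frac{|x-\xi_j|}H\Bigr)^+,\qquad\chi_j=\frac{b_j}{\sum_ib_i},\qquad\omega_j=\mathcal N\cap\mathcal B(\xi_j,3H).$$
Let $\Omega_j$ be the connected component of $\xi_j$ in $\mathcal N\cap\mathcal B(\xi_j,LH)$, with respect to the graph of $A$. Connectivity and $L\ge3C_0$ give $\omega_j\subset\Omega_j$, so the requirements of Section 2.3 hold.

A packing argument gives $N_0\le(2L+1)^d$. Since $\sum_ib_i\ge1$ at all nodes, $t_{xy}\lesssim h/H$. The domain contains a ball of radius $LH/C_0$, and a cutoff function in this ball shows that $\lambda_1\lesssim H^{-2}$. Finally, $m_x$ is comparable to $h^d$ and $|A_{xy}|\lesssim h^{d-2}$. Therefore
$$N_0\lesssim1,\qquad a_{xy}\lesssim h^{d-2},\qquad\tau+\lambda_1\lesssim H^{-2}.\tag{20}$$

### 5.2 Analysis for the Robin–Poincaré constant

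We have to prove (7) for all certificates, however irregular, and up to the Dirichlet boundary. Assumption 14 is invariant under dilation. A dilation by $1/H$ multiplies the forms $E_j$ by $H^{2-d}$ and the masses by $H^{-d}$. We may therefore take $H=1$ and $\xi_j=0$, and we write $\mathcal B_r=\mathcal B(0,r)$.

The main tool is an estimate of Harnack type for nonnegative vectors of small local energy.

**Lemma 16.** *Let $H=1$ and $\xi_j=0$, and fix any certificate. Suppose $f\ge0$ on $\Omega_j$ and $E_j(f)\le\varepsilon^2$, where $\varepsilon>0$. Then there is $\ell\in\mathbb R$ such that*
$$\sum_{x\in\mathcal N\cap\mathcal B_4}m_x\,|\log(f_x+\varepsilon)-\ell|^6\lesssim1\tag{21}$$
*and*
$$\|f\|_j\lesssim e^{\ell}.\tag{22}$$

*Proof.* See Appendix A. ∎

**Theorem 17.** *Under Assumption 14 and (19), $\gamma_*\ge c_0H^{-2}$, where $c_0>0$ depends only on $C_0$.*

*Proof.* Take $H=1$ and $\xi_j=0$. We first note that the total mass of $\omega_j$ is comparable to $1$. The upper bound is clear. For the lower bound, $\Omega\cap\mathcal B_2$ contains a ball of radius $1/C_0$. If $h\le1/(4C_0)$, this ball contains $\gtrsim h^{-d}$ nodes. Otherwise the node $0$ alone has mass $\gtrsim1$.

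Let $w\ne0$ satisfy $\pi_jw=0$, and put $\varepsilon^2=E_j(w)>0$. By (4), Lemma 16 applies to $w^+$ and to $w^-$. Denote the resulting numbers by $\ell_+$ and $\ell_-$.

After changing the sign of $w$ if necessary, $w^+$ vanishes on at least half of the mass of $\omega_j$. Then (21) gives $|\log\varepsilon-\ell_+|\lesssim1$, and (22) gives $\|w^+\|_j\lesssim\varepsilon$.

Consequently $\pi_jw^-=\pi_jw^+\lesssim\varepsilon$. By (21) and Jensen's inequality,
$$\ell_-\le\pi_j\log(w^-+\varepsilon)+C\le\log(\pi_jw^-+\varepsilon)+C\le\log\varepsilon+C'.$$
Thus $\|w^-\|_j\lesssim\varepsilon$ as well, and $\|w\|_j^2\lesssim E_j(w)$. ∎

### 5.3 Analysis for the convergence rate

**Theorem 18.** *Under Assumption 14, there are positive constants $L$, $c_0$ and $\alpha$, depending only on $C_0$, with the following property. Let $h\le H\le R/L$, and run Algorithm 1 with*
$$\gamma=c_0H^{-2},\qquad\theta_0=0,\qquad p_{xy}=-A_{xy}.$$

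1. *For every $k\ge0$,*
$$\theta_k<\lambda_1\le\mathsf{Rq}(U_k)\qquad\text{and}\qquad\lambda_1-\theta_{k+1}\le(1-\alpha)(\lambda_1-\theta_k).$$
2. *For $0<\epsilon\le1$ and $k\ge\alpha^{-1}\log(1/(\alpha\epsilon))$, the enclosure has width $\mathsf{Rq}(U_k)-\theta_k\le\epsilon\lambda_1$.*
3. *The preconditioner $B_k$ built from the $k$th certificate satisfies $\operatorname{cond}\bigl(B_k^{-1}(A-\theta_kM)\bigr)\lesssim1$ for every $k$. It satisfies $\kappa_*(B_k)\lesssim1$ for $k\ge\alpha^{-1}\log(1/\mathsf{gap})$.*

*Proof.* Assumption 14 implies Assumption 2. The rows of the stiffness matrix over all mesh nodes sum to zero. The sign condition and $V\ge0$ therefore give $A\mathbf 1\ge0$, so the initial data form a certificate by (2).

Theorem 17 shows that $\gamma\le\gamma_*$. By (20), both $N_0$ and $\kappa$ are $\lesssim1$. The assertions now follow from Theorem 10, Theorem 12 and Corollary 13. ∎

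**Remark 19.** Expansion in eigenvectors gives
$$\sin^2\angle_M(U_k,u_1)\le\frac{\mathsf{Rq}(U_k)-\lambda_1}{\lambda_2-\lambda_1}.$$
The eigenvector is thus obtained to accuracy $\epsilon$ in $\mathcal O(\log(1/(\epsilon\,\mathsf{gap})))$ iterations. The bound of [3] requires order $\mathsf{gap}^{-1/2}$ iterations per digit, with a coarse mesh that must be refined as the gap closes. In Example 15, one value of $H$ and one value of $\alpha$ serve all domains and all coefficients.

## 6 Concluding remarks

For the ground state of a scalar elliptic operator, a two-level Schwarz method can converge globally at a rate that depends only on local data, as it does for the source problem. The shift, the Robin coefficients and the coarse space are updated together through a certificate, and each step yields a guaranteed enclosure of the discrete eigenvalue.

The result bounds the number of iterations, with exact local solves and an exact coarse eigensolve. The constants, including the oversampling factor $L$, have not been optimized, and we report no numerical experiments. The sign condition is used throughout. Whether the theorem holds for general meshes and higher-order elements remains open.

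## Appendix A: Proof of Lemma 16

The first part adapts Moser's logarithmic estimate [15] to certificates. The second is a growth argument in the spirit of Domar [16].

Recall that $H=1$, $h\le1$ and $R\ge L$. All points, balls and paths used below lie in $\mathcal B_{L_1}$, where $L_1$ depends only on $C_0$. We fix $L=C_0L_1$. By connectivity, every node of $\mathcal N\cap\mathcal B_{L_1}$ then belongs to $\Omega_j$. In particular, the sum of $e_{xy}(f)$ over all edges used below is at most $\varepsilon^2$.

For $r>0$, let $g^r$ be the piecewise linear interpolant of $\log(f+\varepsilon r^{1-d/2})$, on the elements whose vertices lie in $\Omega_j$. Put $g=g^1$. Then
$$|g^r-g|\le|\log r|.\tag{23}$$

### A.1 Proof of (21)

**Step 1: interior balls.** Let $\Lambda=C_0+4$. Call a ball $\mathcal B=\mathcal B(y,r)$ *admissible* if $h\le r\le7$ and $\mathcal B(y,\Lambda r)\subset\Omega\cap\mathcal B_{L_1}$.

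For such a ball, let $\eta$ interpolate a cutoff with Lipschitz constant $1/r$ that equals $1$ on the closure of $\mathcal B(y,(C_0+2)r)$ and vanishes outside $\mathcal B(y,(C_0+3)r)$. Since $\theta\ge0$,
$$E(\eta)\le A(\eta)\lesssim r^{d-2}.$$
By (1), the sum of $e_{xy}(\mathbf 1)$ over the edges on which $\eta=1$ is $\lesssim r^{d-2}$. Applying (6) with $\varepsilon r^{1-d/2}$ in place of $\varepsilon$ gives
$$\sum a_{xy}(g_x^r-g_y^r)^2\lesssim r^{d-2},$$
where the sum runs over the same edges.

The endpoints of each edge of an element meeting $\mathcal B$ are joined by a path of at most $C_0$ strong edges, and $\eta=1$ along this path. Each strong edge occurs in a bounded number of these paths. It follows that
$$\|\nabla g^r\|_{L^2(\mathcal B)}^2\lesssim r^{d-2}.$$
Let $g_{\mathcal B}$ be the mean of $g$ over $\mathcal B$. Since $d\le3$, the Sobolev–Poincaré inequality and (23) yield
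$$\Bigl(\frac1{|\mathcal B|}\int_{\mathcal B}|g-g_{\mathcal B}|^6\Bigr)^{1/6}\lesssim1+|\log r| .\tag{24}$$

**Step 2: chains of balls.** Let $\mathbf n$ be the cone direction at $0$, and put
$$\delta(x)=\min\{\operatorname{dist}(x,\partial\Omega),1\},\qquad c_1=\frac1{3C_0\Lambda},\qquad T=\frac6{c_1}.$$
We define $\ell$ as the mean of $g$ over $\mathcal B(T\mathbf n,1)$.

For $x\in\Omega\cap\mathcal B_5$ and $0\le t\le T$, let
$$r(t)=c_1(\delta(x)+t),\qquad\mathcal B^t=\mathcal B(x+t\mathbf n,r(t)).$$
The distance from $x+t\mathbf n$ to $\partial\Omega$ is at least
$$\max\{t/C_0,\ \delta(x)-t\}\ge\frac{\delta(x)+t}{3C_0}=\Lambda r(t).$$
Hence $\mathcal B^t$ is admissible whenever $r(t)\ge h$. The last ball $\mathcal B^T$ has radius between $6$ and $7$ and contains $\mathcal B(T\mathbf n,1)$. By (24), $|g_{\mathcal B^T}-\ell|\lesssim1$.

Start from any $t$ with $r(t)\ge h$, and repeatedly replace the current parameter $t'$ with $\min\{t'+r(t'),T\}$. Each full step multiplies the radius by $1+c_1$, so $T$ is reached in $\lesssim1+|\log r(t)|$ steps. Consecutive balls overlap in a fixed fraction of their volumes. By (24), their means differ by $\lesssim1+|\log r(t)|$. Therefore
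$$\frac1{|\mathcal B^t|}\int_{\mathcal B^t}|g-\ell|^6\lesssim(1+|\log r(t)|)^{12}\qquad\text{whenever }r(t)\ge h.\tag{25}$$

**Step 3: summation over boundary layers.** We claim that
$$\bigl|\{x\in\Omega\cap\mathcal B_5:\delta(x)\le s\}\bigr|\lesssim s .\tag{26}$$
This is clear for $s\ge1$. If $s<1$ and both $x$ and $x+t\mathbf n$ belong to this set, with $t>0$, the cone condition gives $t\le C_0s$. Integration along lines parallel to $\mathbf n$ proves (26).

For dyadic $s\le1$ with $s\ge4h/c_1$, consider the nodes in $\mathcal B_4$ with $s/2<\delta(x)\le s$. Choose a maximal $(c_1s/4)$-separated subset of them. The balls of radius $c_1s/8$ around its points are disjoint and lie in $\Omega\cap\mathcal B_5\cap\{\delta\le2s\}$. By (26), there are $\lesssim s^{1-d}$ such points.

At each of these points, the ball $\mathcal B^0$ has radius larger than $c_1s/2\ge2h$. Together, these balls contain all elements adjacent to the nodes of the layer. By (25) and the equivalence of norms on an element, the layer contributes
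$$\lesssim s^{1-d}\,s^d\,(1+|\log s|)^{12}$$
to (21). The sum over dyadic $s$ is bounded.

**Step 4: nodes next to the boundary.** Every remaining node $x\in\mathcal B_4$ has $\delta(x)<4h/c_1$. By (26), applied to the adjacent elements, these nodes have total mass $\lesssim h$.

For such a node take $t=h/c_1$, so that $h\le r(t)\le5h$. Let $x'$ be a vertex of an element containing $x+t\mathbf n$. This element lies in the closure of $\mathcal B^t$. Hence $x'\in\mathcal N$, and (25) gives
$$|g_{x'}-\ell|\lesssim(1+|\log h|)^2 .$$
Since $|x-x'|\lesssim h$, a bounded number of strong edges joins $x$ to $x'$. On each such edge $\{y,y'\}$,
$$e_{yy'}(\mathbf 1)\le p_{yy'}+p_{y'y}\le A_{yy}+A_{y'y'}\lesssim h^{d-2}.$$
Thus (6) gives $|g^h_y-g^h_{y'}|\lesssim1$. By (23), $|g_x-\ell|\lesssim(1+|\log h|)^2$. These nodes contribute $\lesssim h(1+|\log h|)^{12}\lesssim1$, which completes the proof of (21). ∎

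### A.2 Proof of (22)

Multiplying $f$ and $\varepsilon$ by $e^{-\ell}$, we may assume $\ell=0$. Since $\ell$ is a mean of $g\ge\log\varepsilon$, we then have $\varepsilon\le1$. Put
$$\Phi(\rho)=\Bigl(\sum_{x\in\mathcal N\cap\mathcal B_\rho}m_xf_x^2\Bigr)^{1/2}.$$
We must show that $\Phi(3)\lesssim1$.

We use two consequences of (21). First, for $t\ge e$, the nodes of $\mathcal B_4$ with $f_x>t$ have total mass $\lesssim(\log t)^{-6}$. Second, $g_x\lesssim h^{-d/6}\le h^{-1/2}$ at each node of $\mathcal B_4$, so that
$$\Phi(4)\le\exp(C_1h^{-1/2}).\tag{27}$$

Let $3\le\rho<\rho+\Delta\le4$ with $\Delta\ge2h$. Take a cutoff $0\le\eta\le1$ with Lipschitz constant $2/\Delta$ that equals $1$ on $\mathcal B_\rho$ and vanishes outside $\mathcal B_{\rho+\Delta/2}$. Every edge on which $\eta$ does not vanish lies in $\mathcal B_{\rho+\Delta}$. By (5) and (20),
$$A(\eta f)\le E(\eta f)+\lambda_1D(\eta f)\lesssim1+\Delta^{-2}\Phi(\rho+\Delta)^2 .$$
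The finite element function with nodal values $\eta f$, extended by zero outside $\Omega$, belongs to $H_0^1(\mathcal B_5)$. The Sobolev inequality and the equivalence of norms on elements give
$$\Bigl(\sum_{x\in\mathcal N\cap\mathcal B_\rho}m_xf_x^6\Bigr)^{1/6}\lesssim1+\frac{\Phi(\rho+\Delta)}\Delta .$$
Split the nodes according to whether $f_x\le t$, and apply Hölder's inequality to those with $f_x>t$. This yields
$$\Phi(\rho)\le C_2t+\frac{C_2}{(\log t)^2}\Bigl(1+\frac{\Phi(\rho+\Delta)}{\Delta}\Bigr)\qquad(t\ge e).$$
Choose $t=\Phi(\rho)^{1/2}$. There is $b_0\ge2$, depending only on $C_2$, such that $\log\Phi(\rho)\ge b_0$ implies
$$\Phi(\rho+\Delta)\ge\frac{\Delta\,(\log\Phi(\rho))^2}{8C_2}\,\Phi(\rho).\tag{28}$$

If $\Phi(3)<e^{b_0}$, we are done. Otherwise put $b=\log\Phi(3)$ and define
$$\rho_0=3,\qquad\rho_{i+1}=\rho_i+2h+\frac{16C_2}{(b+i\log2)^2}.$$
By (28) and induction, $\Phi(\rho_i)\ge2^ie^b$ as long as $\rho_i\le4$. For $i_*=\lceil C_1h^{-1/2}/\log2\rceil$, this lower bound would contradict (27). Hence $\rho_{i_*}>4$, and
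$$1<2hi_*+\sum_{i\ge0}\frac{16C_2}{(b+i\log2)^2}\lesssim h^{1/2}+\frac1b\lesssim\frac1b .$$
The last step uses $b\le C_1h^{-1/2}$, which follows from (27). Thus $b\lesssim1$, and (22) is proved. ∎
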